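# Pruned Tiers Are Worth Exactly a Union-Closed Family of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the variables pruned from a causal graph can contribute to identifying (conditional) causal effects among the variables that remain. We show that their contribution is exactly that of a family of experiments on the remaining variables whose target sets are closed under union. Every set of pruned variables is equivalent to such a family. Conversely, for every graph and every such family, we construct one additional tier of passively observed variables that identifies the same queries and no others. Its size is polynomial in the size of the graph and the number of generating experiments. The construction requires confounding across tiers: under tiered knowledge, pruned tiers can only act by removing confounders. As applications, we obtain a complete system of rules and a polynomial-time algorithm for deciding when the identifiability of some effects guarantees that of another, whatever the pruned variables may be. Under tiered knowledge, the same problem is coNP-complete.

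## 1 INTRODUCTION

Interventional queries ask how an outcome responds to an action, either in a whole population or in a subpopulation. Examples are "How likely is recovery under a new drug?" and "How likely is it among diabetic patients?" When hidden confounders prevent an answer, an investigator has two remedies. One is to run experiments on the variables of interest. The other is to measure further variables, such as the patient's history, that appear in none of the queries.

Each remedy has a complete theory once its details are fixed. If the graph over all measured variables is given, identifiability is decided by the IDENTIFY, ID and IDC algorithms (Tian & Pearl, 2003; Huang & Valtorta, 2006; Shpitser & Pearl, 2006a;b). If a list of experiments is given, it is decided by their generalizations (Bareinboim & Pearl, 2012; Lee et al., 2019; Kivva et al., 2022; 2023). These algorithms take one query at a time. They do not describe which *sets* of queries can be made identifiable by measuring more variables.

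Chen & Barker recently studied graphs whose variables are divided into ordered tiers, with no confounding across tiers. They showed that the edges within the tiers above the treatments and below the outcomes can be pruned without changing whether a causal effect is identifiable. The variables of the upper tiers still enter the identifying formula, and the pruning can fail for conditional effects. Confounding across tiers was left open. This suggests a question that, to our knowledge, has not been posed: *what can the pruned tiers be worth to the variables that remain?*

Our main contribution is an exact answer: they are worth a union-closed family of experiments, and every such family occurs. As a preliminary example, consider two drugs and an outcome, with $X_1\to Y\leftarrow X_2$ and $X_1\leftrightarrow Y\leftrightarrow X_2$. Separate trials of the two drugs identify $\Pr_{X_1}(Y)$ and $\Pr_{X_2}(Y)$, but not the joint effect $\Pr_{X_1X_2}(Y)$. No collection of additional measurements behaves this way, since any that identifies both single effects also identifies the joint effect. We prove that this is the *only* difference between the two remedies, for every graph and for all conditional causal effects simultaneously.

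Section 2 reviews the necessary background. Section 3 presents the equivalence and its counterpart under tiered knowledge. Section 4 uses it to infer identifiability without knowing the pruned tiers. Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 TECHNICAL PRELIMINARIES

Variables are discrete and observational distributions are strictly positive. We write variables in uppercase and sets of variables in bold.

### 2.1 CAUSAL GRAPHS, TIERS AND PROJECTIONS

A causal graph is an acyclic directed mixed graph $G$ over observed variables $\mathbf V$, and $G[\mathbf A]$ is its subgraph induced by $\mathbf A$. A nonempty set is *connected* if the bidirected edges among its members connect it. The *c-components* of a set are its maximal connected subsets.

*Tiers* form an ordered partition of $\mathbf V$ with no directed edge from a lower tier to a higher one. *Tiered knowledge* additionally forbids bidirected edges between tiers (Andrews et al., 2020).

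Let $\mathbf T\subseteq\mathbf V$ be the variables of interest, with $k=|\mathbf T|$. We call the other variables *pruned*. For $\mathbf C\subseteq\mathbf T$, let $\mathbf C^+$ consist of $\mathbf C$ and all pruned variables that have a directed path to $\mathbf C$ through pruned variables only. Thus $\mathbf C^+\cap\mathbf T=\mathbf C$.

**Definition 2.1.** (Verma, 1993) The *projection* of $G$ onto $\mathbf T$ is the following graph $L$. For distinct $U,U'\in\mathbf T$, it has $U\to U'$ if $U$ is a parent of a member of $\{U'\}^+$. It has $U\leftrightarrow U'$ if $\{U\}^+$ and $\{U'\}^+$ intersect or are joined by a bidirected edge.

We then call $G$ an *extension* of $L$. The pruned variables of an extension are observed, so a query may be identifiable in $G$ but not in $L$. An extension is *tiered* if it satisfies tiered knowledge for some tiers, and $\mathbf T$ is a union of consecutive ones.

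### 2.2 IDENTIFYING (CONDITIONAL) CAUSAL EFFECTS FROM EXPERIMENTS

A *query* is a conditional causal effect $\Pr_{\mathbf X}(\mathbf Y\mid\mathbf Z)$, where the three sets are disjoint and $\mathbf Z$ may be empty. The *experiment* with target set $\mathbf E$ provides $\Pr_{\mathbf e}(\mathbf V\setminus\mathbf E)$ for all $\mathbf e$. Every family $\mathcal E$ of experiments is assumed to contain $\emptyset$, which is the observational distribution. A query is *identifiable from* $\mathcal E$ if any two models of the graph that agree on these distributions agree on the query. When no family is named, we mean $\mathcal E=\{\emptyset\}$.

**Definition 2.2.** Let $\mathbf S$ be connected. A *hedge set* for $\mathbf S$ is a connected set $\mathbf F\supseteq\mathbf S$ in which every variable has a directed path to $\mathbf S$ inside $\mathbf F$. For $\mathbf A\supseteq\mathbf S$, the largest hedge set contained in $\mathbf A$ is denoted $\mathrm{hull}_G(\mathbf S;\mathbf A)$. We omit $\mathbf A$ when it is $\mathbf V$.

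This is the hedge hull of Akbari et al. (2022). It exists because $\mathbf S$ is a hedge set for itself and unions of hedge sets are hedge sets. To compute it, start from $\mathbf A$ and alternately restrict to the c-component containing $\mathbf S$ and to the ancestors of $\mathbf S$ in the induced subgraph, until nothing changes.

Given $q=\Pr_{\mathbf X}(\mathbf Y\mid\mathbf Z)$, let $\mathbf Z_0$ contain each $Z\in\mathbf Z$ that is m-separated from $\mathbf Y$ by $\mathbf X\cup(\mathbf Z\setminus\{Z\})$ once the edges into $\mathbf X$ and out of $Z$ are removed. The *core* of $q$, written $\mathrm{core}_G(q)$, is the set of ancestors of $\mathbf Y\cup(\mathbf Z\setminus\mathbf Z_0)$ in $G[\mathbf V\setminus(\mathbf X\cup\mathbf Z_0)]$. We use the known completeness results in the following form.

**Proposition 2.3.** (Shpitser & Pearl, 2006a;b; Lee et al., 2019; Kivva et al., 2022; 2023) *A query $q$ is identifiable from $\mathcal E$ in $G$ iff, for each c-component $\mathbf S$ of $\mathrm{core}_G(q)$, some $\mathbf E\in\mathcal E$ is disjoint from $\mathbf S$ and satisfies $\mathrm{hull}_G(\mathbf S;\mathbf V\setminus\mathbf E)=\mathbf S$.*

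We call a set *closed* in $G$ if each of its c-components equals its own hull. Without experiments, a query is therefore identifiable iff its core is closed.

## 3 PRUNED VARIABLES AS EXPERIMENTS

Earlier work gives conditions under which variables or edges can be removed or merged without affecting a given query (Tikka & Karvanen, 2018; Tikka et al., 2023; Tabell et al., 2026; Chen & Barker). The closest work in the opposite direction is that of Väänänen et al. (2026). They determine when one causal effect becomes identifiable after one edge is replaced by an unconfounded observed mediator or common cause. We consider all extensions and all queries together.

Throughout, $L$ is a causal graph over $\mathbf T$. The next definition adapts the ID-equivalence of Chen & Barker.

**Definition 3.1.** An extension $G$ of $L$ is *ID-equivalent* to a family $\mathcal E$ of experiments on $L$ if every query over $\mathbf T$ is identifiable in $G$ exactly when it is identifiable from $\mathcal E$ in $L$.

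The *profile* $\mathcal I(G)$ is the family of sets $\mathbf C\subseteq\mathbf T$ for which $\Pr_{\mathbf T\setminus\mathbf C}(\mathbf C)$ is identifiable in $G$. The profile $\mathcal I(L,\mathcal E)$ is defined likewise, using identifiability from $\mathcal E$ in $L$. Both contain $\emptyset$ by convention.

### 3.1 FROM PRUNED VARIABLES TO EXPERIMENTS

We begin with the rules that every profile obeys.

**Definition 3.2.** A family $\mathcal C$ of subsets of $\mathbf T$ is *admissible* for $L$ if it contains $\mathbf T$ and satisfies the following rules.

- **(R1)** $\mathbf C\in\mathcal C$ iff all c-components of $\mathbf C$ in $L$ belong to $\mathcal C$.
- **(R2)** If $\mathbf C\in\mathcal C$ and $\mathbf A\subseteq\mathbf C$ contains all its ancestors in $L[\mathbf C]$, then $\mathbf A\in\mathcal C$.
- **(R3)** If $\mathbf C,\mathbf C'\in\mathcal C$, then $\mathbf C\cap\mathbf C'\in\mathcal C$.

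Rules R1 and R2 are the c-factor operations of Tian & Pearl (2003), and each computes one distribution from others. Rule R3 computes nothing. In the example of Section 1, it derives $\{Y\}$ from $\{X_1,Y\}$ and $\{X_2,Y\}$, although the joint effect is not determined by the two trials. Its soundness is essentially the known fact that reachable sets are closed under intersection (cf. Richardson et al., 2023).

**Proposition 3.3.** *Let $G$ be an extension of $L$.*

1. *A query $q$ over $\mathbf T$ is identifiable in $G$ iff $\mathrm{core}_L(q)\in\mathcal I(G)$.*
2. *The profile $\mathcal I(G)$ is admissible for $L$.*
3. *$G$ is ID-equivalent to the union-closed family $\{\mathbf T\setminus\mathbf C:\mathbf C\in\mathcal I(G)\}$.*

By part 1 and Proposition 2.3, $G$ is ID-equivalent to $\mathcal E$ iff $\mathcal I(G)=\mathcal I(L,\mathcal E)$.

### 3.2 FROM EXPERIMENTS TO A PRUNED TIER

Our main result is the converse. It is easy to identify *at least* what some experiments identify: one observes every confounder. The difficulty is to identify nothing more, while leaving the projection unchanged. An observed indicator of the experimental regime does not help, since a graph cannot say that the indicator switches a mechanism off.

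**Proposition 3.4.** *Let $L$ be any causal graph over $k$ variables $\mathbf T$. Let $\mathbf E_1,\dots,\mathbf E_m\subseteq\mathbf T$ with $m\ge1$, and let $\mathcal E$ consist of all their unions. Then $L$ has an extension $G$ that is ID-equivalent to $\mathcal E$. Its $mk^2+2k$ pruned variables form one tier above $\mathbf T$, and exactly $k$ bidirected edges cross between the two tiers.*

To construct $G$, define for each $X\in\mathbf T$ and $1\le j\le m$ the set of *ports*

$$
\mathbf P_{X,j}=\begin{cases}\mathbf E_j&\text{if }X\in\mathbf E_j,\\ \mathbf T&\text{otherwise.}\end{cases}
$$

A *sheet* is a fresh copy of $\mathbf T$ that carries a copy of the bidirected edges of $L$.

1. On $\mathbf T$, keep only the directed edges of $L$. For each $U\in\mathbf T$, add a *relay* $R_U$ and the edge $R_U\to U$.
2. For each $X\in\mathbf T$, add sheets $\mathbf K_{X,0},\dots,\mathbf K_{X,m-1}$. Add one shared sheet $\mathbf K_*$, which serves as $\mathbf K_{X,m}$ for every $X$. The sheets $\mathbf K_{X,0}$ are *near*, and all others are *far*.
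3. Make each near copy of $U$ a parent of $U$. Make each far copy of $U$ a parent of $R_U$.
4. Join each $X\in\mathbf T$ to its own copy in $\mathbf K_{X,0}$ by a bidirected edge.
5. For all $X$, $j$ and $U\in\mathbf P_{X,j}$, join the copies of $U$ in $\mathbf K_{X,j-1}$ and $\mathbf K_{X,j}$ by a bidirected edge.

To see the idea, take a c-component $\mathbf B$ of a query's core in $L$. Relays have no bidirected edges, so the only far copies that can help to connect a variable to $\mathbf B$ in a hedge set are copies of members of $\mathbf B$. Hence $X$ can join only if each of its port sets meets $\mathbf B$. This says that every experiment targeting $X$ also targets part of $\mathbf B$, and so is useless for $\mathbf B$.

**Corollary 3.5.** *For a family $\mathcal C$ of subsets of $\mathbf T$, the following are equivalent.*

1. *$\mathcal C$ is the profile of an extension of $L$.*
2. *$\mathcal C$ is admissible for $L$.*
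3. *$\mathcal C=\mathcal I(L,\mathcal E)$ for some union-closed $\mathcal E$.*
4. *$\mathcal C$ is the profile of an extension whose pruned variables form one tier above $\mathbf T$.*

Thus R1–R3 are complete. Moreover, any profile that can be obtained by measuring mediators can also be obtained by measuring baseline covariates alone. The surrogate experiments of Bareinboim & Pearl (2012), which target all subsets of a fixed set, are one case covered by the corollary.

Some families that are not union-closed can still be imitated. They are recognized by polynomially many applications of Proposition 2.3.

**Proposition 3.6.** *An arbitrary family $\mathcal F$ of experiments is ID-equivalent to some extension of $L$ iff $\mathbf T\setminus(\mathbf E\cup\mathbf E')\in\mathcal I(L,\mathcal F)$ for all $\mathbf E,\mathbf E'\in\mathcal F$.*

### 3.3 THE CASE OF TIERED KNOWLEDGE

Step 4 of the construction violates tiered knowledge. The next result shows what remains possible without such edges.

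**Proposition 3.7.** *The profile of a tiered extension $G$ is the family of closed sets of $G[\mathbf T]$. As $G$ ranges over the tiered extensions of $L$, the graph $G[\mathbf T]$ ranges over all graphs obtained from $L$ by deleting bidirected edges.*

Under tiered knowledge, a query over $\mathbf T$ is therefore identifiable iff its core in $L$ is closed in $G[\mathbf T]$. This explains the failure that Chen & Barker observed for conditional effects. Pruning the edges of upper tiers preserves the profile, but it can change $L$ and hence the core.

We close this section with two quantitative comparisons.

**Proposition 3.8.** *Let $L$ have $k=2r+2$ variables, all bidirected edges, and the single directed edge $X\to Y$.*

1. *The extensions of $L$ have at least $2^{\binom{2r}{r}}$ distinct profiles. Its tiered extensions have at most $2^{\binom k2}$.*
2. *There is a tiered extension with one pruned variable that is not ID-equivalent to the unions of any list of fewer than $2^r$ experiments.*

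Measurements can thus imitate a list of experiments and their unions at polynomial cost, while the reverse can have exponential cost.

## 4 INFERRING IDENTIFIABILITY WITHOUT THE PRUNED TIERS

Suppose we know $L$ and are told that queries $q_1,\dots,q_m$ over $\mathbf T$ are identifiable in the full graph, which we do not see. We say that a query $q$ is *guaranteed* if it is identifiable in every extension of $L$ in which $q_1,\dots,q_m$ are identifiable. This condition ranges over graphs of unbounded size, but Algorithm 1 decides it from $L$ alone.

---

**Algorithm 1** Guaranteed Identifiability

**Input:** graph $L$ over $\mathbf T$; identifiable queries $q_1,\dots,q_m$; query $q$

1. $\mathbf C_j\leftarrow\mathrm{core}_L(q_j)$ for $j=1,\dots,m$
2. **for** each c-component $\mathbf B$ of $\mathrm{core}_L(q)$ **do**
3. &emsp; $\mathbf A\leftarrow$ the intersection of $\mathbf T$ with all $\mathbf C_j$ that contain $\mathbf B$
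4. &emsp; **if** $\mathrm{hull}_L(\mathbf B;\mathbf A)\ne\mathbf B$ **then reject**
5. **accept**

---

**Proposition 4.1.** *Algorithm 1 runs in polynomial time and accepts iff $q$ is guaranteed. Moreover, a single extension of polynomial size makes $q_1,\dots,q_m$ identifiable and makes every rejected query unidentifiable.*

This extension plays the role of an Armstrong relation in database theory (Armstrong, 1974). Its existence means that lists of allegedly identifiable and unidentifiable queries are jointly consistent iff the algorithm, given the first list, rejects each query in the second.

After pruning, we may know only the directed edges of $L$. For unconditional effects these edges determine the cores, and the test becomes simpler.

**Corollary 4.2.** *Let $q,q_1,\dots,q_m$ be unconditional, with cores $\mathbf C,\mathbf C_1,\dots,\mathbf C_m$. Then $q$ is guaranteed for every choice of the bidirected edges of $L$ iff each parent of $\mathbf C$ outside $\mathbf C$ is absent from some $\mathbf C_j\supseteq\mathbf C$.*

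Tiered knowledge excludes many extensions and so guarantees more queries. Finding these additional guarantees is hard.

**Proposition 4.3.** *It is coNP-complete to decide whether $q$ is identifiable in every tiered extension of $L$ in which $q_1,\dots,q_m$ are identifiable. This holds even if all queries are unconditional and have one treatment.*

## 5 A WORKED EXAMPLE

Let $L$ be the chain $X\to M\to Y$ with all three bidirected edges. By R2, every profile contains $\emptyset$, $\{X\}$, $\{X,M\}$ and $\mathbf T$. The remaining sets $\{M\}$, $\{M,Y\}$, $\{Y\}$ and $\{X,Y\}$ are the cores of $\Pr_X(M)$, $\Pr_X(Y)$, $\Pr_M(Y)$ and $\Pr_M(Y\mid X)$, respectively.

The rules impose only two constraints: $\{M,Y\}$ implies $\{M\}$, and $\{X,Y\}$ implies $\{Y\}$. By Corollary 3.5 there are exactly nine profiles. Checking the eight graphs of Proposition 3.7 shows that five of them occur under tiered knowledge.

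| Identifiable effects | no effect of $M$ | only $\Pr_M(Y)$ | $\Pr_M(Y)$ and $\Pr_M(Y\mid X)$ |
|---|---|---|---|
| no effect of $X$ | all three edges | † | $X\leftrightarrow M$ |
| only $\Pr_X(M)$ | $X\leftrightarrow Y\leftrightarrow M$ | † | † |
| $\Pr_X(M)$ and $\Pr_X(Y)$ | $M\leftrightarrow Y$ | † | no edges |

Table 1: The nine profiles, described by the four queries above. Each entry gives the bidirected edges of $G[\mathbf T]$ in a tiered extension with that profile. Profiles marked † require confounding across tiers.

In particular, under tiered knowledge the identifiability of $\Pr_X(M)$ and $\Pr_M(Y)$ guarantees that of $\Pr_X(Y)$. In general it does not. Algorithm 1 finds that neither $\{M\}$ nor $\{Y\}$ contains $\mathbf B=\{M,Y\}$, so $\mathbf A=\mathbf T$ and the hull contains $X$.

## 6 CONCLUSION

We showed that, for identifying conditional causal effects, pruned variables and union-closed families of experiments have the same power. This yields complete rules for reasoning about identifiability without the pruned tiers, and it isolates what tiered knowledge excludes.

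The equivalence concerns identifiability only, and we make no claim about bounds or statistical efficiency. It also does not extend unchanged to counterfactuals. An observed confounder can identify the effect of treatment on the treated for a nonbinary treatment, whereas experiments generally cannot (Shpitser & Pearl, 2009). Finding the counterpart of pruned variables for counterfactual queries remains open.

## A PROOFS

We first record two observations. If $\mathbf S\subseteq\mathbf S'\subseteq\mathbf A$ and both $\mathbf S$ and $\mathbf S'$ are connected, then

$$
\mathrm{hull}(\mathbf S;\mathbf A)\subseteq\mathrm{hull}(\mathbf S';\mathbf A).\tag{1}
$$

Indeed, adding $\mathbf S'$ to a hedge set for $\mathbf S$ gives a hedge set for $\mathbf S'$.

Next, let $\mathcal E$ consist of all unions of $\mathbf E_1,\dots,\mathbf E_m$. For $\mathbf B$ connected in $L$, put

$$
\mathbf A_{\mathbf B}=\mathbf T\setminus\bigcup\{\mathbf E_j:\mathbf E_j\cap\mathbf B=\emptyset\}.
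$$

This is the complement of the largest member of $\mathcal E$ disjoint from $\mathbf B$. Hulls can only shrink when their second argument shrinks, so Proposition 2.3 gives

$$
\mathbf C\in\mathcal I(L,\mathcal E)\iff\mathrm{hull}_L(\mathbf B;\mathbf A_{\mathbf B})=\mathbf B\text{ for every c-component }\mathbf B\text{ of }\mathbf C.\tag{2}
$$

### A.1 PROOF OF PROPOSITION 3.3

**Lemma A.1.** *Let $G$ extend $L$. For every query $q$ over $\mathbf T$, $\mathrm{core}_G(q)=\mathrm{core}_L(q)^+$.*

*Proof.* By Definition 2.1, projection commutes with removing the edges into, or out of, variables of $\mathbf T$. Projection also preserves m-separation among subsets of $\mathbf T$ (Verma, 1993; Richardson et al., 2023). Hence $\mathbf Z_0$ is the same in $G$ and $L$.

A directed path of $G$ between variables of $\mathbf T$ projects to a directed path of $L$ through the same variables of $\mathbf T$. Conversely, each directed edge of $L$ lifts to a path through pruned variables. So the two cores agree on $\mathbf T$. Finally, a pruned variable lies in $\mathrm{core}_G(q)$ iff, on some directed path leaving it, the first variable of $\mathbf T$ lies in that core. $\square$

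**Lemma A.2.** *Let $G$ extend $L$ and let $\mathbf C\subseteq\mathbf T$. The following are equivalent: (i) $\mathbf C\in\mathcal I(G)$; (ii) $\mathbf C^+$ is closed in $G$; (iii) $\mathrm{hull}_G(\mathbf S)\cap\mathbf T\subseteq\mathbf C$ for every connected $\mathbf S\subseteq\mathbf C^+$. In (iii), it suffices to check the c-components of $\mathbf C^+$.*

*Proof.* The core of $\Pr_{\mathbf T\setminus\mathbf C}(\mathbf C)$ in $G$ is $\mathbf C^+$, so (i) and (ii) are equivalent. Equation (1) gives the last sentence and shows that (ii) implies (iii).

Assume (iii), and let $\mathbf S$ be a c-component of $\mathbf C^+$ with hull $\mathbf F$. Any $U\in\mathbf F$ has a directed path inside $\mathbf F$ to $\mathbf S$. This path can be continued through pruned variables to $\mathbf C$. Its first variable in $\mathbf T$ either lies in $\mathbf F$ or is the endpoint, and so belongs to $\mathbf C$. Hence $\mathbf F\subseteq\mathbf C^+$. Since $\mathbf F$ is connected and contains the c-component $\mathbf S$, we get $\mathbf F=\mathbf S$. $\square$

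**Lemma A.3.** *Let $\mathcal C$ be admissible for $L$. If $\mathbf T\setminus\mathbf E\in\mathcal C$ for all $\mathbf E\in\mathcal E$, then $\mathcal I(L,\mathcal E)\subseteq\mathcal C$. Moreover, the family $\mathcal E_{\mathcal C}=\{\mathbf T\setminus\mathbf C:\mathbf C\in\mathcal C\}$ is union-closed, contains $\emptyset$, and satisfies $\mathcal I(L,\mathcal E_{\mathcal C})=\mathcal C$.*

*Proof.* Let $\mathbf C\in\mathcal I(L,\mathcal E)$ and let $\mathbf B$ be one of its c-components. By Proposition 2.3, $\mathbf B=\mathrm{hull}_L(\mathbf B;\mathbf T\setminus\mathbf E)$ for some $\mathbf E\in\mathcal E$. The computation of this hull starts from a member of $\mathcal C$, and each step applies R1 or R2. Thus $\mathbf B\in\mathcal C$, and then $\mathbf C\in\mathcal C$ by R1.

The family $\mathcal E_{\mathcal C}$ is union-closed by R3, and contains $\emptyset$ because $\mathbf T\in\mathcal C$. Its experiments provide $\Pr_{\mathbf T\setminus\mathbf C}(\mathbf C)$ for every $\mathbf C\in\mathcal C$, which gives the reverse inclusion. $\square$

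*Proof of Proposition 3.3.* Part 1 follows from Lemmas A.1 and A.2. Part 3 follows from parts 1 and 2 and Lemma A.3. For part 2, clearly $\mathbf T\in\mathcal I(G)$, and we check the three rules.

(R1) Let $\mathbf B$ and $\mathbf B'$ be distinct c-components of $\mathbf C$ in $L$. By Definition 2.1, $\mathbf B^+$ and $\mathbf B'^+$ are disjoint and no bidirected edge joins them. The c-components of $\mathbf C^+$ are therefore exactly those of the sets $\mathbf B^+$. Now apply Lemma A.2(ii).

(R2) Let $\mathbf S\subseteq\mathbf A^+$ be connected, with hull $\mathbf F$. Since $\mathbf A^+\subseteq\mathbf C^+$, we have $\mathbf F\cap\mathbf T\subseteq\mathbf C$. Each $U\in\mathbf F\cap\mathbf T$ has a directed path inside $\mathbf F$ to $\mathbf S$, which continues through pruned variables to $\mathbf A$. It projects to a directed path in $L[\mathbf C]$ from $U$ to $\mathbf A$. Hence $U\in\mathbf A$, and Lemma A.2(iii) applies.

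(R3) A connected subset of $(\mathbf C\cap\mathbf C')^+$ lies in both $\mathbf C^+$ and $\mathbf C'^+$. By Lemma A.2(iii), the part of its hull in $\mathbf T$ lies in both $\mathbf C$ and $\mathbf C'$. $\square$

### A.2 PROOF OF PROPOSITION 3.4

*Proof.* The constructed graph is acyclic, and no added variable has a parent in $\mathbf T$. There are $mk+1$ sheets and $k$ relays, and only Step 4 adds bidirected edges across tiers.

Call $U\in\mathbf T$ the *base* of itself, of its copies and of its relay. Then $\mathbf C^+$ is the set of variables with base in $\mathbf C$. Every bidirected edge of $G$ joins variables whose bases are equal or are joined by a bidirected edge in $L$. Conversely, every bidirected edge of $L$ is copied in $\mathbf K_*$. Hence the projection of $G$ is $L$.

It remains to show that $\mathcal I(G)=\mathcal I(L,\mathcal E)$. By R1 and (2), it suffices to consider a set $\mathbf B$ that is connected in $L$. Write $\mathbf K[\mathbf B]$ for the copy of $\mathbf B$ in a sheet $\mathbf K$, which is also connected. By the definition of ports,

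$$
X\in\mathbf A_{\mathbf B}\iff\mathbf P_{X,j}\cap\mathbf B\ne\emptyset\text{ for all }j.\tag{3}
$$

Let $\mathbf S$ be the c-component of $\mathbf B^+$ that contains $\mathbf K_*[\mathbf B]$. Step 5 and (3) give

$$
\mathbf K_{X,j}[\mathbf B]\subseteq\mathbf S\quad\text{for all }X\in\mathbf A_{\mathbf B}\text{ and }0\le j\le m.\tag{4}
$$

Since $\mathbf B\subseteq\mathbf A_{\mathbf B}$, Step 4 then gives $\mathbf S\cap\mathbf T=\mathbf B$. The other c-components of $\mathbf B^+$ consist of added variables, so they have no ancestors in $\mathbf T$. By Lemma A.2, $\mathbf B\in\mathcal I(G)$ iff $\mathrm{hull}_G(\mathbf S)\cap\mathbf T=\mathbf B$. In view of (2), the proposition follows from

$$
\mathrm{hull}_G(\mathbf S)\cap\mathbf T=\mathrm{hull}_L(\mathbf B;\mathbf A_{\mathbf B}).\tag{5}
$$

*The right side is contained in the left.* Let $\mathbf H$ be the right side and put

$$
\mathbf F=\mathbf S\cup\mathbf H\cup\bigcup_{X\in\mathbf H}\mathbf K_{X,0}[\mathbf H].
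$$

For each $X\in\mathbf H$, the set $\mathbf K_{X,0}[\mathbf H]$ is connected, is joined to $X$ by Step 4, and meets $\mathbf S$ by (4). So $\mathbf F$ is connected. Every member of $\mathbf K_{X,0}[\mathbf H]$ is a parent of its base, which lies in $\mathbf H$. Every member of $\mathbf H$ has a directed path inside $\mathbf H$ to $\mathbf B\subseteq\mathbf S$. Thus $\mathbf F$ is a hedge set for $\mathbf S$ that contains $\mathbf H$.

*The left side is contained in the right.* Now let $\mathbf F=\mathrm{hull}_G(\mathbf S)$ and $\mathbf H=\mathbf F\cap\mathbf T$. We examine each kind of added variable.

- No relay lies in $\mathbf F$, since relays have no bidirected edges.
- A far copy in $\mathbf F$ therefore has no child in $\mathbf F$. It must belong to $\mathbf S$, so its base lies in $\mathbf B$.
- A near copy in $\mathbf F$ either belongs to $\mathbf S$ or has its only child in $\mathbf F$. In both cases its base lies in $\mathbf H$.

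Hence $\mathbf H$ is exactly the set of bases of $\mathbf F$, and so is connected in $L$. A directed path that starts in $\mathbf T$ stays in $\mathbf T$. Every member of $\mathbf H$ therefore has a directed path inside $\mathbf H$ to $\mathbf S\cap\mathbf T=\mathbf B$. So $\mathbf H$ is a hedge set for $\mathbf B$ in $L$.

Finally, let $X\in\mathbf H$ and take a bidirected path inside $\mathbf F$ from $X$ to $\mathbf K_*$. Until it first reaches $\mathbf K_*$, the path stays in $\{X\}\cup\mathbf K_{X,0}\cup\dots\cup\mathbf K_{X,m-1}$. For each $j$ it must use an edge between $\mathbf K_{X,j-1}$ and $\mathbf K_{X,j}$. The endpoint in $\mathbf K_{X,j}$ is a far copy in $\mathbf F$, so its base lies in $\mathbf P_{X,j}\cap\mathbf B$. By (3), $X\in\mathbf A_{\mathbf B}$. Thus $\mathbf H\subseteq\mathbf A_{\mathbf B}$, which proves (5). $\square$

### A.3 PROOF OF COROLLARY 3.5

*Proof.* Proposition 3.3 gives $1\Rightarrow2$, Lemma A.3 gives $2\Rightarrow3$, and Proposition 3.4 gives $3\Rightarrow4$. The implication $4\Rightarrow1$ is immediate. $\square$

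### A.4 PROOF OF PROPOSITION 3.6

*Proof.* Necessity follows from R3. For sufficiency, let $\mathcal E$ consist of all unions of members of $\mathcal F$. By Proposition 3.4, it is enough to show that $\mathcal I(L,\mathcal E)\subseteq\mathcal I(L,\mathcal F)$.

Let $\mathbf B$ be connected with $\mathrm{hull}_L(\mathbf B;\mathbf A_{\mathbf B})=\mathbf B$. For $\mathbf E\in\mathcal F$ disjoint from $\mathbf B$, write $h(\mathbf E)=\mathrm{hull}_L(\mathbf B;\mathbf T\setminus\mathbf E)$. Choose such an $\mathbf E$ with $|h(\mathbf E)|$ minimum. We show that $h(\mathbf E)=\mathbf B$.

Let $\mathbf E'\in\mathcal F$ also be disjoint from $\mathbf B$, and let $\mathbf S$ be the c-component of $\mathbf T\setminus(\mathbf E\cup\mathbf E')$ containing $\mathbf B$. By hypothesis and Proposition 2.3, some $\mathbf E''\in\mathcal F$ disjoint from $\mathbf S$ satisfies $\mathrm{hull}_L(\mathbf S;\mathbf T\setminus\mathbf E'')=\mathbf S$. By (1), $h(\mathbf E'')\subseteq\mathbf S$. So $h(\mathbf E'')$ is a hedge set for $\mathbf B$ that avoids both $\mathbf E$ and $\mathbf E'$. It is therefore contained in $h(\mathbf E)$, and equals $h(\mathbf E)$ by minimality.

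Thus $h(\mathbf E)$ avoids every such $\mathbf E'$. It lies in $\mathbf A_{\mathbf B}$, and so equals $\mathbf B$. $\square$

### A.5 PROOF OF PROPOSITION 3.7

*Proof.* In a tiered extension, a connected set and its hull lie in one tier. If that tier is pruned, the hull misses $\mathbf T$. Otherwise the hull is the same in $G$ and $G[\mathbf T]$. By Lemma A.2, $\mathbf C\in\mathcal I(G)$ iff $\mathbf C$ is closed in $G[\mathbf T]$.

Since the tiers of $\mathbf T$ are consecutive, no directed path leaves $\mathbf T$ and returns. Hence $G[\mathbf T]$ has the directed edges of $L$ and a subset of its bidirected edges.

Conversely, delete any bidirected edges from $L$ and replace each by a new common parent of its endpoints. Place the new variables in one tier and $\mathbf T$ in a second. This is a tiered extension of $L$ with the required subgraph. $\square$

### A.6 PROOF OF PROPOSITION 3.8

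*Proof.* Suppose $Y\in\mathbf C$ and $X\notin\mathbf C$. In $L$, the set $\mathbf C$ is connected and its only other hedge set is $\mathbf C\cup\{X\}$. By (2), $\mathbf C\in\mathcal I(L,\mathcal E)$ iff some generator $\mathbf E_j$ contains $X$ and is disjoint from $\mathbf C$.

For part 1, take any collection $\mathcal U$ of $r$-element subsets of $\mathbf T\setminus\{X,Y\}$. Use the generators $\emptyset$ and $\{X\}\cup\mathbf U$ for $\mathbf U\in\mathcal U$. For any $r$-element subset $\mathbf U$ of $\mathbf T\setminus\{X,Y\}$, the profile contains $\mathbf T\setminus(\{X\}\cup\mathbf U)$ iff $\mathbf U\in\mathcal U$. Distinct collections thus give distinct profiles, all realized by Proposition 3.4. The bound for tiered extensions follows from Proposition 3.7.

For part 2, let $G[\mathbf T]$ consist of $X\to Y$ and the paths $X\leftrightarrow A_i\leftrightarrow B_i\leftrightarrow Y$ for $1\le i\le r$. Add one pruned variable that is a parent of all of $\mathbf T$. The projection is $L$. By Proposition 3.7, a set containing $Y$ but not $X$ belongs to $\mathcal I(G)$ iff it contains no pair $\{A_i,B_i\}$.

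Suppose $G$ is ID-equivalent to the unions of $\mathbf E_1,\dots,\mathbf E_m$. Let $\mathbf U$ contain exactly one variable from each pair. Then $\mathbf T\setminus(\{X\}\cup\mathbf U)\in\mathcal I(G)$, so some generator satisfies $X\in\mathbf E_j\subseteq\{X\}\cup\mathbf U$. Since $\mathbf T\setminus\mathbf E_j\in\mathcal I(G)$, this generator meets every pair. Hence $\mathbf E_j=\{X\}\cup\mathbf U$. There are $2^r$ choices of $\mathbf U$, so $m\ge2^r$. $\square$

### A.7 PROOFS OF PROPOSITION 4.1 AND COROLLARY 4.2

*Proof of Proposition 4.1.* Cores and hulls are computable in polynomial time. Put $\mathbf E_j=\mathbf T\setminus\mathbf C_j$, using the single generator $\emptyset$ if $m=0$, and let $\mathcal E$ consist of all unions. By (2), the algorithm accepts iff $\mathrm{core}_L(q)\in\mathcal I(L,\mathcal E)$.

Suppose $q_1,\dots,q_m$ are identifiable in an extension $G$. By Proposition 3.3, $\mathcal I(G)$ contains $\mathbf T$ and all intersections of the sets $\mathbf C_j$. Lemma A.3 gives $\mathcal I(L,\mathcal E)\subseteq\mathcal I(G)$. So every accepted query is identifiable in $G$.

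The extension of Proposition 3.4 has profile exactly $\mathcal I(L,\mathcal E)$. In it, each $q_j$ is identifiable and each rejected query is not. $\square$

*Proof of Corollary 4.2.* Suppose the condition holds. Then $\mathbf C$ contains all its ancestors in the subgraph induced by the intersection of $\mathbf T$ with all $\mathbf C_j\supseteq\mathbf C$. Rules R3 and R2 show that $q$ is guaranteed, and neither rule involves bidirected edges.

Otherwise, some parent $U\notin\mathbf C$ of $\mathbf C$ lies in every $\mathbf C_j\supseteq\mathbf C$. Give $L$ all bidirected edges. Then $\mathbf C\cup\{U\}$ is a hedge set for $\mathbf C$ inside the set $\mathbf A$ of Algorithm 1, which therefore rejects. $\square$

### A.8 PROOF OF PROPOSITION 4.3

*Proof.* By Propositions 3.3 and 3.7, a counterexample amounts to a graph $H$, obtained from $L$ by deleting bidirected edges, in which every $\mathrm{core}_L(q_j)$ is closed and $\mathrm{core}_L(q)$ is not. This can be checked in polynomial time, so the problem is in coNP.

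For hardness, we adapt the reduction of Gabow et al. (1976) for paths that avoid forbidden pairs. Given a CNF formula, let $\mathbf T$ contain $X$, $Y$ and one variable for each occurrence of a literal. Arrange them in layers: first $\{X\}$, then one layer for each clause, then $\{Y\}$. Join all pairs in consecutive layers by bidirected edges. Add $X\to Y$, and a directed edge from each positive occurrence to each negative occurrence of the same propositional variable. The resulting graph $L$ is acyclic.

Let $q_U=\Pr_U(\mathbf T\setminus\{U\})$. Its core $\mathbf T\setminus\{U\}$ fails to be closed in $H$ iff one of its c-components contains a child of $U$ and is joined to $U$ by a bidirected edge. Equivalently, $H$ has a bidirected path from $U$ to a child of $U$, which is the criterion of Tian & Pearl (2002).

Take the known queries to be $q_U$ for all positive occurrences $U$, and let $q=q_X$. A counterexample is then a graph $H$ with a bidirected path from $X$ to $Y$ and none between complementary occurrences.

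If such an $H$ exists, the path from $X$ to $Y$ visits every clause and contains no complementary literals, so the formula is satisfiable. Conversely, given a satisfying assignment, keep only the bidirected edges of a path from $X$ to $Y$ through one true literal of each clause. This is a counterexample. Hence $q$ is identifiable in every tiered extension that identifies the known queries iff the formula is unsatisfiable. $\square$
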